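\documentclass[a4paper,abstracton]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\rn}{\mathbb{R}^n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\OPT}{\mathrm{OPT}}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{Approximating the Best Scenario Set in Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robust problem with $n$ variables and $N$ cost scenarios can be simplified by replacing the scenarios with a few convex combinations. The best replacement is described by non-convex or exponentially large models. We show that it can nevertheless be approximated on every instance. If some $K$ convex combinations give the guarantee $\beta$, we find $O(K\varepsilon^{-2}\log(nN))$ combinations that give $(1+\varepsilon)\beta$. The method is deterministic and runs in quasi-polynomial time for fixed $\beta$ and $\varepsilon$, for all $K$ and $n$. It runs in polynomial time if we compete with the best $K$ original scenarios. It extends to guarantees that exploit the set of feasible solutions, with a loss of $1+\varepsilon$ for the selection problem and $2+\varepsilon$ for every matroid. Under standard complexity assumptions, we show that a logarithmic increase in size and quasi-polynomial time are both necessary, and that no result of this strength holds for shortest paths.
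\end{abstract}

\noindent\textsf{\textbf{Keywords:}} Robust optimization; scenario reduction; approximation algorithms; matroids; hardness of approximation

\section{Introduction}

We consider optimization problems in which the costs are only known to belong to a finite list of scenarios, and a solution is judged by its worst case. Such problems become harder as the list grows, see the survey \cite{KZ16}. It is therefore attractive to compress the list once, and to use the short list for all problems that share the same cost data. The quality of a compression is measured by its \emph{guarantee}, a factor $\beta$ such that optimal solutions for the short list are $\beta$-approximate for the original list.

Averaging $N$ scenarios in $K$ groups gives the guarantee $\lceil N/K\rceil$ \cite{CG18}. Most data allows much better guarantees, so the real task is to find the best $K$ scenarios for the data at hand. For $K=1$, this is a linear program \cite{GH19}. For general $K$, Goerigk and Khosravi \cite{GK23} give a bilinear model, prove that it is NP-hard, and propose an alternating heuristic. More recent work uses learning to choose scenarios \cite{LZB26} or replaces the list by a budgeted set \cite{FGZ26}.

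Our starting point is the problem-driven framework of Fairbrother, Goerigk and Khosravi \cite{FGK24}. They give a hierarchy of criteria that certify a guarantee. Type (i') ignores the feasible solutions, type (iii') uses their convex hull, and type (iv') uses the solutions themselves. In their experiments, the stronger criteria allow much greater compression. However, the models are non-convex, and those for type (iv') have a block of variables for every feasible solution. To our knowledge, no method for these models was known to stay within polylogarithmic factors of the optimum in quasi-polynomial time.

Related questions have been studied in geometry. Algorithms for nested polytopes \cite{Cla93,BG95,MS95} lose a factor proportional to the dimension in the number of points. The bicriteria algorithm for regret minimizing sets in \cite{AKSS17}, which corresponds to type (i') with original scenarios, is designed for fixed dimension. The algorithms for general nonnegative matrix factorization in \cite{AGKM12} take time exponential in $K$. The dimension-free bounds of \cite{BHR16,BT19} concern additive Euclidean errors, which do not give a multiplicative guarantee for every solution.

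In this paper, we give algorithms that compete with the best scenario set on every instance. Suppose that there are $K$ convex combinations of the scenarios with guarantee $\beta$. Table~\ref{tab} lists what we can then compute. The running time is quasi-polynomial if $\beta$, $1/\varepsilon$ and, in the second row, $\Gamma$ are at most polylogarithmic. If we compete with $K$ original scenarios, it is polynomial for every $\beta$.

\begin{table}[htb]
\centering
\begin{tabular}{l|c|l|l|c}
Feasible set & Type & Scenarios found & Guarantee & Theorem\\ \hline
not used & (i') & $O(K\varepsilon^{-2}\log(nN))$ & $(1+\varepsilon)\beta$ & \ref{th:orthant}\\
linear program & (iii') & $O(K\Gamma^2\varepsilon^{-2}\log(nN))$ & $(1+\varepsilon)\beta$ & \ref{th:lp}\\
matroid & (iii') & $O(K\varepsilon^{-2}\log(nN))$ & $(2+\varepsilon)\beta$ & \ref{th:matroid}\\
selection & (iii') & $O(K\varepsilon^{-2}\log^2(nN))$ & $(1+\varepsilon)\beta$ & \ref{th:selection}\\
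matroid & (iv') & $O(K\log(nN))$ & $O(\frac{\log K}{\log\log K})\beta$ & \ref{th:four}
\end{tabular}
\caption{Results when $K$ scenarios of the given type have guarantee $\beta$. The number $\Gamma$ is at most the largest ratio between the maximum and the mean cost of an item.}\label{tab}
\end{table}

We also show that little more can be expected. Under standard assumptions, the size in the first and third rows cannot be improved beyond a constant factor, the exponent $\log N$ in the running time is nearly optimal, and so is the loss in the last row. For shortest paths, no quasi-polynomial method achieves a polylogarithmic increase in size with a constant loss in the guarantee. The factor $\Gamma^2$ therefore cannot simply be dropped.

We develop a general covering method in Section~\ref{sec:method} and derive the results of Table~\ref{tab} from it in Section~\ref{sec:apply}. The lower bounds are proved in Section~\ref{sec:hard}. Section~\ref{sec:concl} lists the questions that remain open.

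\section{A Covering Method}\label{sec:method}

\subsection{Setting}

Let $\cU=\{c^1,\ldots,c^N\}\subseteq\mathbb{Q}^n_+$ with $N\ge2$ be the scenarios, and let $\X\subseteq\rn_+$ be the set of feasible solutions. For a finite set $\cV\subseteq\conv(\cU)$ we write
\[ f_\cV(x)=\max_{v\in\cV}v^\top x,\qquad f=f_\cU,\qquad \OPT=\min_{x\in\X}f(x). \]
Then $f_\cV\le f$. We assume that all minima are attained. The unit vectors are denoted by $e_i$, and $u_i=f(e_i)$ is the largest cost of item $i$. Minima and positive parts $(\cdot)_+$ of vectors are taken in each component.

\begin{definition}
A finite set $\cV\subseteq\conv(\cU)$ has guarantee $\beta\ge1$
\begin{itemize}
\item of type (iii'), if for each $c\in\cU$ there is $v\in\conv(\cV)$ with $c^\top x\le\beta v^\top x$ for all $x\in\X$;
\item of type (iv'), if $f(x)\le\beta f_\cV(x)$ for all $x\in\X$;
\item of type (v'), if $f(x)\le\beta\max\{f_\cV(x),\OPT\}$ for all $x\in\X$.
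\end{itemize}
Type (i') is type (iii') for $\X=\rn_+$.
\end{definition}

Types (i'), (iii') and (iv') are those of \cite{FGK24}, whose type (ii') is equivalent to (i'). By the minimax theorem, type (iii') holds if and only if $f\le\beta f_\cV$ on $\conv(\X)$. Hence (i') $\Rightarrow$ (iii') $\Rightarrow$ (iv') $\Rightarrow$ (v'). The additional type (v') is still enough for optimization. Indeed, if $\hat x$ minimizes $f_\cV$ over any subset $X\subseteq\X$, then
\[ f(\hat x)\le\beta\max\{f_\cV(x),\OPT\}\le\beta f(x)\qquad\text{for all }x\in X. \]

\subsection{Problem Definitions}

The input consists of $\cU$, $\X$, an integer $K\le N$ and a rational $\beta\ge1$.

\begin{definition}
A \emph{benchmark} is a set of at most $K$ points of $\conv(\cU)$ with guarantee $\beta$. It is of type (iii') unless stated otherwise. A \emph{$(G,\gamma)$-method} either returns at most $GK$ points of $\conv(\cU)$ with guarantee $\gamma$ of type (v'), or correctly reports that there is no benchmark. In the \emph{subset variant}, benchmarks must be contained in $\cU$.
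\end{definition}

All our methods are deterministic. We say that a method runs in time $T(\beta,\eta)$ if it needs time polynomial in the input length and $1/\eta$ in the subset variant, and an additional factor of
\[ (nN/\eta)^{O(\beta\eta^{-2}\log N)} \]
in general. We obtain all of them from one covering problem.

\begin{definition}
A \emph{request} consists of a vector $d\in\mathbb{Q}^n_+$, a polytope $Z\subseteq[0,d]$, and at most one of the following:
\begin{itemize}
\item a vector $b\in\mathbb{Q}^n_+$ with $\beta f(b)\le1$ and $b^\top z\le1$ for all $z\in Z$ (by default, $b=0$);
\item positive thresholds $\theta_i\ge u_i/(2\beta)$ for $i\in[n]$ (by default, $\theta_i=\infty$).
\end{itemize}
A set $\cV$ \emph{serves} the request if there are $z\in Z$ and $v\in\conv(\cV)$ such that each $i$ satisfies $z_i\le\beta v_i$ or $f_\cV(e_i)\ge\theta_i$. It \emph{$\eta$-serves} the request if there are $z\in Z$ and $\bar z\in\rn_+$ with
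\begin{equation}\label{eq:close}
|\bar z_i-z_i|\le\eta d_i\ \text{ for all }i,\qquad |b^\top(\bar z-z)|\le\eta,
\end{equation}
such that every $y\ge0$ supported on $\{i:f_\cV(e_i)<\theta_i/2\}$ satisfies
\begin{equation}\label{eq:dom}
\bar z^\top y\le(1+\eta)\beta f_\cV(y)+\eta f(y).
\end{equation}
\end{definition}

The basic example is $d=c$ and $Z=\{c\}$, which asks us to dominate a scenario $c$. The vector $b$ is only needed for the selection problem, and the thresholds only for type (iv'). We assume that the vertices of $Z$ have polynomial encoding length and that we can optimize linear functions over $Z$ in polynomial time. In our applications, this follows from the equivalence of separation and optimization \cite{GLS88}.

The term $\eta f(y)$ in \eqref{eq:dom} is central. It lets us use a small multiple of the \emph{whole} uncertainty set for free. This does little harm, as the term can be moved to the left-hand side once we maximize over $c\in\cU$. In return, it pays for the error that arises when we search for new scenarios in a short list of candidates.

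\subsection{Candidate Scenarios}

The list is obtained by enumerating the possible runs of a multiplicative update rule. The update goes back to \cite{Lit88}, and such enumerations are known from online learning \cite{BPS09}.

\begin{proposition}\label{prop:list}
Let $\delta,\zeta\in(0,1]$, and let $H$ functions of the form $\phi(v)=y^\top\min\{d,v\}$ be given, where $y,d\ge0$ and $f(y)\le1$. We can construct a list $\cC\subseteq\conv(\cU)$ of size $(H+1)^{O(\log N/(\delta\zeta))}$ such that for every $v^*\in\conv(\cU)$ there is $v\in\cC$ with
\[ \phi(v^*)\le(1+\delta)\phi(v)+\zeta\qquad\text{for all }H\text{ functions}. \]
The time is polynomial in the input length and this size bound. All convex coefficients are multiples of $1/\lceil2N/\zeta\rceil$.
\end{proposition}
\begin{proof}
We build a tree of coefficient vectors $\nu$, with the uniform vector at the root. A node $\nu$ with $v=\sum_j\nu_jc^j$ has one child $\nu'$ for each function $\phi$. To define it, let
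\[ I=\{i:v_i<d_i\},\qquad g_j=\sum_{i\in I}y_ic^j_i\in[0,1],\qquad \nu'_j=\nu_j\frac{1+\delta g_j}{1+\delta g^\top\nu}. \]
Fix $v^*=\sum_j\nu^*_jc^j$ and suppose that $\phi(v^*)>(1+\delta)\phi(v)+\zeta/2$. With $\kappa=\sum_{i\notin I}y_id_i\ge0$, we have $\phi(v)=g^\top\nu+\kappa$ and $\phi(v^*)\le g^\top\nu^*+\kappa$. Thus $g^\top\nu^*>(1+\delta)g^\top\nu+\zeta/2$. Moving to the child for $\phi$ decreases the relative entropy $\sum_j\nu^*_j\ln(\nu^*_j/\nu_j)$ by
\[ \sum_j\nu^*_j\ln(1+\delta g_j)-\ln(1+\delta g^\top\nu)\ge\frac{\delta}{1+\delta}g^\top\nu^*-\delta g^\top\nu>\frac{\delta\zeta}{4}. \]
The relative entropy is non-negative and at most $\ln N$ at the root. So some node of depth at most $4\ln N/(\delta\zeta)$ satisfies all inequalities with $\zeta/2$ in place of $\zeta$.

We list all nodes up to this depth, round their coefficients down to the stated grid, and give the remaining weight to $c^1$. As $f(y)\le1$, this decreases each $\phi$ by at most $\zeta/2$.
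\end{proof}

\subsection{Finding Scenario Sets}

We now add scenarios one at a time, in the manner of algorithms for mixed packing and covering \cite{You01}. The contribution of a scenario is truncated at $d$. This makes the number of iterations independent of the range of the costs.

\begin{theorem}\label{th:cover}
Let $\eta\in(0,1]$, and let $(nN)^{O(1)}$ requests be given, divided into groups of size at most $A$. In time $T(\beta,\eta)$, we can either find a set $\cV\subseteq\conv(\cU)$ of size $O(AK\eta^{-2}\log(nN))$ that $\eta$-serves some request of each group, or certify that no set of at most $K$ points of $\conv(\cU)$ serves some request of each group. In the subset variant, $\conv(\cU)$ is replaced by $\cU$ in both places.
\end{theorem}
\begin{proof}
We discard requests with $Z=\emptyset$, and report failure if a group becomes empty. Let $\delta=1/\lceil30/\eta\rceil$, and let $M$ be the set of multiples of $\delta\beta/K$ in $[0,\beta]$. The \emph{tests} of a request are the vectors $e_i/d_i$ with $d_i>0$ and the vector $b$. Each request has two weights $\omega_t^+,\omega_t^-$ per test $t$ and one further weight $\rho$. All weights start at $1$. Let $m$ be their total number, and let $L=\lceil\delta^{-2}\ln m\rceil$.

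\emph{The algorithm.} We perform $AKL$ iterations. In each of them, we first compute the following data for every request. Let
\[ q=\sum_t(\omega^+_t-\omega^-_t)\,t,\qquad S=\{i:q_i>0\}, \]
and let $z$ be a vertex of $Z$ that minimizes $q^\top z$. By the minimax theorem,
\[ \max_{c\in\conv(\cU)}q_+^\top\min\{d,\delta c\}=\min_{0\le y\le q_+}\left\{d^\top(q_+-y)+\delta f(y)\right\}. \]
Both sides are linear programs. We take an optimal $y$, and $c$ from a basic optimal solution. We set $r_i=\min\{d_i,\delta c_i\}$ for $i\in S$ and $r_i=0$ otherwise. Then
\begin{equation}\label{eq:free}
q^\top r=d^\top(q_+-y)+\delta f(y).
\end{equation}
For $\mu\in M$ and $v\in\conv(\cU)$, define $s(\mu,v)$ to be zero outside $S$, and
\[ s_i(\mu,v)=(1+\delta)\min\{d_i,\mu v_i\}+d_i\one[v_i\ge\theta_i/2]\qquad\text{for }i\in S. \]
With $g=s(\mu,v)+(r-z)/K$ and $h=\mu/\beta-(1+\delta)/K$, the \emph{score} of $(\mu,v)$ for this request is $q^\top g-\rho h$.

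Next, we apply Proposition~\ref{prop:list} with $\zeta=\delta/(2\beta)$. We use the functions $y^\top\min\{d/\mu,v\}/f(y)$ for all requests and all $\mu\in M$, and the functions $v_i/u_i=\min\{u_i,v_i\}/u_i$. Functions with a zero denominator are omitted. For each $v^*\in\conv(\cU)$, the list $\cC$ then contains a point $v$ with
\begin{equation}\label{eq:net}
\begin{aligned}
y^\top\min\{d,\mu v^*\}&\le(1+\delta)y^\top\min\{d,\mu v\}+\zeta\mu f(y),\\
v^*_i&\le(1+\delta)v_i+\zeta u_i
\end{aligned}
\end{equation}
for all requests, all $\mu\in M$ and all $i$. In the omitted cases, these inequalities are trivial. In the subset variant, we take $\cC=\cU$, and \eqref{eq:net} holds for each $v^*\in\cU$ with $v=v^*$.

We choose one $v\in\cC$ and, for every group, one request and one $\mu\in M$, such that the sum of the scores is maximal. For fixed $v$, the groups can be treated separately. If the sum is negative, we report failure. Otherwise, we add $v$ to $\cV$ and update the weights of each chosen request by
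\[ \omega^\pm_t\leftarrow\omega^\pm_t(1\mp\delta\,t^\top g),\qquad\rho\leftarrow\rho(1+\delta h). \]
Each factor has the form $1+\delta(\alpha+\alpha'/K)$. For $\omega^\pm_t$ we have $\alpha=\mp t^\top s$ and $\alpha'=\mp t^\top(r-z)$, and for $\rho$ we have $\alpha=\mu/\beta$ and $\alpha'=-(1+\delta)$. The definition of a request gives $|\alpha|\le3$ and $|\alpha'|\le2$, so the weights stay positive.

\emph{A failure report is correct.} Suppose that $v^{*1},\ldots,v^{*K}$, with repetitions allowed, serve some request of each group. Let $v^1,\ldots,v^K\in\cC$ correspond to them by \eqref{eq:net}. Consider a served request and its point $z^*\in Z$. We multiply the convex coefficients from the definition by $\beta$ and round them up to values $\mu_k\in M$. Then $\sum_k\mu_k\le(1+\delta)\beta$. As $z^*\le d$, we have
\[ z^*_i\le\sum_{k\in[K]}\left(\min\{d_i,\mu_kv^{*k}_i\}+d_i\one[v^{*k}_i\ge\theta_i]\right)\qquad\text{for all }i. \]
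If $v^{*k}_i\ge\theta_i$, then $(1+\delta)v^k_i\ge\theta_i-\zeta u_i\ge(1-\delta)\theta_i$, and so $v^k_i\ge\theta_i/2$. Moreover, $y$ is supported on $S$ and $\zeta\sum_k\mu_k\le\delta$. Multiplying by $y_i$ and using \eqref{eq:net} therefore gives
\[ y^\top z^*\le\sum_ky^\top s(\mu_k,v^k)+\delta f(y)\le\sum_kq^\top s(\mu_k,v^k)+\delta f(y). \]
We add $(q_+-y)^\top z^*\le(q_+-y)^\top d$ and use \eqref{eq:free} to obtain
\[ q^\top z\le q^\top z^*\le q_+^\top z^*\le\sum_kq^\top s(\mu_k,v^k)+q^\top r. \]
Together with $\sum_k\mu_k\le(1+\delta)\beta$, this shows that the scores of the $K$ pairs $(\mu_k,v^k)$ have a non-negative sum. Summing over the groups, we find an index $k$ for which $v^k$ achieves a non-negative total score. So the algorithm does not report failure.

\emph{A returned set is correct.} An update decreases the sum of all weights by $\delta$ times the total score. Hence no weight ever exceeds $m$. In each group, some request is chosen at least $KL$ times. All sums below run over the first $KL$ iterations in which it is chosen.

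We have $\ln(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$, and $(\alpha+\alpha'/K)^2\le6|\alpha|+8/K$. Since $\ln m\le\delta^2L$, each weight of the request yields
\begin{equation}\label{eq:mw}
\frac1L\sum\left(\alpha+\frac{\alpha'}{K}\right)\le9\delta+6\delta\bar\alpha,\qquad\text{where }\bar\alpha=\frac1L\sum|\alpha|.
\end{equation}
For $\rho$ and $\omega_t^-$ we have $\alpha\ge0$, so the left-hand side is at least $\bar\alpha-2$. As $\delta\le1/30$, this gives $\bar\alpha\le3$. The value $\bar\alpha$ is the same for $\omega^+_t$ as for $\omega^-_t$. Thus the right-hand side of \eqref{eq:mw} is at most $27\delta$ for all weights.

It follows that $\bar z=\frac1L\sum(s+r/K)$ and the point $\frac1{KL}\sum z\in Z$ satisfy \eqref{eq:close}. (If $d_i=0$, both vanish in component $i$.) It also follows that $\frac1L\sum\mu\le(1+28\delta)\beta$. If $f_\cV(e_i)<\theta_i/2$, the indicator in $s_i$ is always zero, so
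\[ \bar z_i\le\frac{1+\delta}{L}\sum\mu v_i+\frac{\delta}{KL}\sum c_i. \]
As $(1+\delta)(1+28\delta)\le1+\eta$, this implies \eqref{eq:dom}.

Finally, the encoding lengths of $z$, $r$, $\mu$ and $v$ are polynomially bounded, independently of the weights. The weights therefore keep polynomial length, and the running time follows from Proposition~\ref{prop:list}.
\end{proof}

\section{Approximation Guarantees}\label{sec:apply}

It remains to choose suitable requests. Throughout, $\varepsilon\in(0,1]$, and each request forms its own group unless stated otherwise. In the subset variant, all returned scenarios belong to $\cU$, except for the single scenario $a$ that is added in some of the proofs.

\subsection{General Feasible Sets}

We begin with the model of \cite{GK23}, whose guarantee is valid for all feasible sets at once.

\begin{theorem}\label{th:orthant}
For $\X=\rn_+$, there is an $(O(\varepsilon^{-2}\log(nN)),(1+\varepsilon)\beta)$-method with time $T(\beta,\varepsilon)$. Its output is of type (i').
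\end{theorem}
\begin{proof}
For each $c\in\cU$, we use the request with $d=c$ and $Z=\{c\}$. Every benchmark serves these requests. If $\cV$ $\eta$-serves them, then \eqref{eq:close} and \eqref{eq:dom} give
\[ (1-\eta)c^\top y\le(1+\eta)\beta f_\cV(y)+\eta f(y)\qquad\text{for all }c\in\cU,\ y\ge0. \]
Maximizing over $c$ yields $(1-2\eta)f\le(1+\eta)\beta f_\cV$. We choose $\eta=\varepsilon/5$.
\end{proof}

In the subset variant, this is a bicriteria approximation for regret minimizing sets whose running time is polynomial in the dimension. If exactly $K$ scenarios are required, we can average the output of any $(G,\gamma)$-method in $K$ groups. This gives the guarantee $\lceil G\rceil\gamma$, which is $O(\beta\log(nN))$ here.

Following \cite{FGK24}, we call $\X$ \emph{(LP)} if a polyhedron in outer description is known whose projection is the closed convex hull of $\X$. Let $\Gamma\ge1$ be the smallest number such that some $a\in\conv(\cU)$ satisfies $u^\top x\le\Gamma a^\top x$ for all $x\in\X$. By duality, $\Gamma$ and $a$ can be found with one linear program. Taking the mean scenario for $a$ gives the bound stated in Table~\ref{tab}.

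\begin{theorem}\label{th:lp}
If $\X$ is (LP), there is an $(O(\Gamma^2\varepsilon^{-2}\log(nN)),(1+\varepsilon)\beta)$-method with time $T(\beta,\varepsilon/\Gamma)$. Its output is of type (iii').
\end{theorem}
\begin{proof}
For $c\in\cU$, let $d=\beta u$ and $Z=\{z\in[0,d]:z^\top x\ge c^\top x\ \forall x\in\X\}$. A benchmark serves this request with $z=\beta v$, where $v$ is given by type (iii'). If $\cV$ $\eta$-serves it, then
\[ c^\top y\le z^\top y\le\bar z^\top y+\eta\beta\Gamma a^\top y\qquad\text{for all }y\in\conv(\X). \]
Hence $(1-\eta)f\le(1+\eta+\eta\Gamma)\beta f_{\cV\cup\{a\}}$ on $\conv(\X)$. We choose $\eta=\varepsilon/(4\Gamma)$.
\end{proof}

\subsection{Matroids}

We now remove the dependence on $\Gamma$. Let $\X$ consist of the bases of a matroid of positive rank, given by an independence oracle. This includes selection, representative selection and spanning tree problems. We delete items that belong to no basis. Let $P=\conv(\X)$, and let $P^\downarrow$ be the convex hull of the independent sets.

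\begin{proposition}\label{prop:complete}
For $y\in P^\downarrow$ and $y^0\in P$, there is $y'\in P$ with $y\le y'\le y+y^0$.
\end{proposition}
\begin{proof}
Write $y$ and $y^0$ as the expectations of a random independent set $I$ and a random basis $B$. Extend $I$ to a basis within $I\cup B$, and take the expectation.
\end{proof}

Let $\lambda=\min_{y\in P}f(y)$, with minimizer $y^0$. By duality, we can compute $a\in\conv(\cU)$ with $a^\top y\ge\lambda$ for all $y\in P$. Suppose that $c\in\cU$ and $v\in\conv(\cU)$ satisfy $c^\top x\le\beta v^\top x$ on $\X$. For $y\in P^\downarrow$, Proposition~\ref{prop:complete} gives $c^\top y\le c^\top y'\le\beta v^\top(y+y^0)$, so
\begin{equation}\label{eq:down}
(c-\beta v)^\top y\le\beta\lambda\qquad\text{for all }y\in P^\downarrow.
\end{equation}

\begin{theorem}\label{th:matroid}
For matroids, there is an $(O(\varepsilon^{-2}\log(nN)),(2+\varepsilon)\beta)$-method with time $T(\beta,\varepsilon)$. Its output is of type (iii').
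\end{theorem}
\begin{proof}
For $c\in\cU$, let $d=c$ and $Z=\{z\in[0,c]:(c-z)^\top x\le\beta\lambda\ \forall x\in\X\}$. The greedy algorithm separates over $Z$. A benchmark serves this request with $z=\min\{c,\beta v\}$. To see that $z\in Z$, apply \eqref{eq:down} to the restriction of $x$ to $\{i:c_i>\beta v_i\}$.

If $\cV$ $\eta$-serves the request, then $(1-\eta)c^\top y\le\bar z^\top y+\beta\lambda$ for all $y\in P$. Hence $(1-2\eta)f\le(2+\eta)\beta f_{\cV\cup\{a\}}$ on $P$. We choose $\eta=\varepsilon/7$.
\end{proof}

\subsection{The Selection Problem}

For $\X=\{x\in\{0,1\}^n:\sum_ix_i=p\}$, the factor $2$ can be avoided. Domination is now certified by a single dual variable, and a group of requests covers its possible orders of magnitude.

\begin{theorem}\label{th:selection}
For the selection problem, there is an $(O(\varepsilon^{-2}\log(2p)\log(nN)),(1+\varepsilon)\beta)$-method with time $T(\beta,\varepsilon)$. Its output is of type (iii').
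\end{theorem}
\begin{proof}
Let $F=\{i:y^0_i\ge1/2\}$, $J=\lceil\log_2p\rceil$ and $h_j=2^{-j}\beta\lambda$. The intervals $I_j=[h_j/2,h_j]$ for $0\le j<J$ and $I_J=[0,h_J]$ cover $[0,\beta\lambda]$. If $\lambda=0$, we use only $I_J$.

For each $c\in\cU$, we form a group with one request per interval. It has $d=c+h_j\one$, and $Z$ consists of all $z\ge0$ for which there is $\pi\in I_j$ with
\[ w:=c+\pi\one-z\ge0,\qquad\one^\top w=p\pi,\qquad z^\top y^0\le\beta\lambda. \]
For $j<J$, we set $b=\one_F/(2\beta\lambda)$. This is allowed because $\one_F\le2y^0$.

Let a benchmark be given, and let $v$ be its convex combination for $c$. By duality,
\[ 0\le\min_{y\in P}(\beta v-c)^\top y=\max_{\pi\in\mathbb{R}}\psi(\pi),\qquad\psi(\pi)=p\pi-\sum_i(\pi+c_i-\beta v_i)_+. \]
The function $\psi$ is negative for $\pi<0$, so it has a smallest zero $\pi^*\ge0$. It is concave with integer slopes, so its slopes on $(0,\pi^*)$ are at least $1$. Hence $\pi^*\le-\psi(0)=\sum_i(c_i-\beta v_i)_+$. Fewer than $p$ items satisfy $c_i>\beta v_i$, so \eqref{eq:down} gives $\pi^*\le\beta\lambda$. The benchmark thus serves a request with $\pi^*\in I_j$, using $z=\min\{\beta v,c+\pi^*\one\}$.

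Now let $\cV$ $\eta$-serve a request of this group, and let $y\in P$. The definition of $w$ gives
\begin{equation}\label{eq:slack}
z^\top y=c^\top y+(\one-y)^\top w.
\end{equation}
We claim that $\Delta=z-\bar z$ satisfies
\begin{equation}\label{eq:err}
\Delta^\top y\le4\eta z^\top y+10\eta\beta\lambda.
\end{equation}
For $j=J$, this follows from $\Delta^\top y\le\eta d^\top y\le\eta(c^\top y+\beta\lambda)$ and \eqref{eq:slack}. For $j<J$, we have $d\le2(z+w)$, so \eqref{eq:close} gives
\begin{align*}
\Delta^\top y&=\sum_{i\in F}\Delta_i-\sum_{i\in F}(1-y_i)\Delta_i+\sum_{i\notin F}y_i\Delta_i\\
&\le2\eta\beta\lambda+2\eta\Big(\sum_{i\in F}z_i+(\one-y)^\top w+z^\top y+\sum_{i\notin F}w_i\Big).
\end{align*}
Here $\sum_{i\in F}z_i\le2z^\top y^0\le2\beta\lambda$. Equation \eqref{eq:slack} gives $(\one-y)^\top w\le z^\top y$. Applied to $y^0$, it gives $\sum_{i\notin F}w_i\le2(\one-y^0)^\top w\le2\beta\lambda$. This proves \eqref{eq:err}.

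For $\eta\le1/4$, we conclude that $(1-4\eta)c^\top y\le(1-4\eta)z^\top y\le\bar z^\top y+10\eta\beta\lambda$. By \eqref{eq:dom}, we obtain $(1-5\eta)f\le(1+11\eta)\beta f_{\cV\cup\{a\}}$ on $P$. We choose $\eta=\varepsilon/21$.
\end{proof}

\subsection{Benchmarks of Type (iv')}

We finally compete with sets that only need to be accurate at the bases themselves. For $\beta=1$, the subset variant of this benchmark is a sufficient subset in the sense of \cite{FGK24}. Let
\[ \ell=\left\lceil\frac{1+2\ln K}{\ln(2+\ln K)}\right\rceil. \]

\begin{theorem}\label{th:four}
For matroids and benchmarks of type (iv'), there is an $(O(\log(nN)),16\ell\beta)$-method with time $T(\ell\beta,1/4)$.
\end{theorem}
\begin{proof}
Let $\beta'=\ell\beta$. Let $\tau$ be the smallest number such that some $y^1\in P$ with $f(y^1)\le\tau$ is supported on $\{i:u_i\le\tau\}$. We can compute $\tau$ with $n$ linear programs, and $\tau\le\OPT$.

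Let $\cV^*$ be a benchmark, let $t\ge\tau$ be positive, and let $I_t=\{i:f_{\cV^*}(e_i)\le t\}$. We first show that
\begin{equation}\label{eq:round}
f(y)\le\beta'(f_{\cV^*}(y)+t)\qquad\text{for all }y\in P^\downarrow\text{ supported on }I_t.
\end{equation}
Take $y'\in P$ with $y\le y'\le y+y^1$, and let $R=f_{\cV^*}(y)+t$. Each $v\in\cV^*$ satisfies $v^\top y'\le R$, and $v_i\le R$ on the support of $y'$. By \cite{CVZ10}, there is a random basis $x$ with $\E x=y'$ and $\E\prod_{i\in S}x_i\le\prod_{i\in S}y'_i$ for all $S\subseteq[n]$. For $s>0$, expanding the product gives
\[ \E e^{sv^\top x/R}\le\prod_i\left(1+(e^{sv_i/R}-1)y'_i\right)\le\exp(e^s-1). \]
Summing over $v$ and using Jensen's inequality yields $s\,\E f_{\cV^*}(x)/R\le\ln K+e^s-1$. With $e^s=2+\ln K$, we obtain $f(y)\le\E f(x)\le\beta\,\E f_{\cV^*}(x)\le\beta'R$. This is \eqref{eq:round}.

Let $\mathcal{T}$ contain those numbers $2^ju_i/(4\beta')$ with $i\in[n]$ and integer $0\le j\le\log_2n$ that are positive and at least $\tau$. We apply Theorem~\ref{th:cover} with $\beta'$ in place of $\beta$ and $\eta=1/4$. For each $c\in\cU$ and $t\in\mathcal{T}$, there is a request with
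\[ d=c,\qquad Z=\{z\in[0,c]:(c-z)^\top x\le\beta't\ \forall x\in\X\},\qquad\theta_i=\max\{t,u_i/(2\beta')\}. \]
If $\mathcal{T}$ is empty, we return any single scenario.

The benchmark serves these requests. If $i\notin I_t$, then \eqref{eq:round} for $y=e_i$, with $f_{\cV^*}(e_i)$ in place of $t$, gives $u_i\le2\beta'f_{\cV^*}(e_i)$. So $f_{\cV^*}(e_i)\ge\theta_i$, and we can set $z_i=c_i$. By \eqref{eq:round} and the minimax theorem, there is $v\in\conv(\cV^*)$ with $(c-\beta'v)^\top y\le\beta't$ for all $y\in P^\downarrow$ supported on $I_t$. Setting $z_i=\min\{c_i,\beta'v_i\}$ for $i\in I_t$ therefore gives $z\in Z$.

Now let $\cV$ be a returned set. Suppose that some $x\in\X$ has $f(x)>16\beta'g$, where $g=\max\{f_\cV(x),\tau\}$. If $u_i$ is largest among the items of $x$, then $u_i\le f(x)\le nu_i$. So there is a number $t=2^ju_i/(4\beta')$ with $0\le j\le\log_2 n$ and $t\le f(x)/(4\beta')<2t$. Then $t>2g$. Hence $t\in\mathcal{T}$, and \eqref{eq:dom} applies to $x$ for all requests with this $t$. As in Theorem~\ref{th:matroid}, we obtain
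\[ \tfrac12f(x)\le\tfrac54\beta'f_\cV(x)+\beta't\le\tfrac{13}{8}\beta't\le\tfrac{13}{32}f(x), \]
a contradiction. Since $\tau\le\OPT$, the set $\cV$ has guarantee $16\beta'$ of type (v').
\end{proof}

\section{Hardness}\label{sec:hard}

\subsection{Setting}

A $(G,\gamma)$-method distinguishes instances that have a benchmark from instances in which no $GK$ points of $\conv(\cU)$ have guarantee $\gamma$ of type (v'). We show that this distinction is hard. We write QP for quasi-polynomial time and ETH for the exponential time hypothesis \cite{IPZ01}. We use three known results.

\begin{itemize}
\item[(SC)] For some constant $\alpha>0$, it is NP-hard to distinguish set cover instances of size $m$ with optimum at most a given $z$ from those with optimum above $\alpha z\log m$ \cite{RS97}.

\item[(LC)] A label cover instance consists of a bipartite graph with vertex set $W$, an alphabet $\Sigma$, and a map $\phi_e:\Sigma\to\Sigma$ for each edge $e$. A \emph{cover} gives sets of labels to the vertices such that, for each $e$, the left end has some label $\sigma$ and the right end has the label $\phi_e(\sigma)$. Let $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no QP algorithm distinguishes instances of size $m$ that have a cover with one label per vertex from those in which each cover has more than $2^{\log^{1-\varepsilon}m}|W|$ labels \cite{Raz98,Kor01}.

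\item[(SAT)] There are constants $\xi\in(0,1)$ and $\Delta$ as follows. Consider CNF formulas with $m$ clauses on three distinct variables each, where each variable occurs at most $\Delta$ times. Under ETH, for each $\varepsilon>0$, time $2^{O(m^{1-\varepsilon})}$ does not suffice to distinguish satisfiable formulas from those in which every assignment violates at least $\xi m$ clauses. This follows from the quasi-linear PCP of \cite{Din07} and the degree reduction of \cite{PY91}.
\end{itemize}

For each point of $\conv(\cU)$ that we consider, we fix one vector of convex coefficients. The notation in the following proofs is independent of Sections~\ref{sec:method} and~\ref{sec:apply}.

\subsection{The Number of Scenarios and Shortest Paths}

In the next theorem, the allowed loss $\gamma/\beta=\beta/8$ can be any constant.

\begin{theorem}\label{th:size}
Fix $\beta\ge8$, and let $\gamma=\beta^2/8$. The following holds even in the subset variant, unless $\mathrm{NP}\subseteq\mathrm{QP}$.
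\begin{enumerate}
\item For $\X=\rn_+$ and for the selection problem, there is no $(o(\log(nN)),\gamma)$-method in QP.
\item For shortest paths in series-parallel graphs and any $\varepsilon>0$, there is no $(2^{\log^{1-\varepsilon}(nN)},\gamma)$-method in QP.
\end{enumerate}
\end{theorem}
\begin{proof}
A \emph{chain} is a sequence of stages, each consisting of $q\in\{1,2\}$ parallel arcs. The arcs carry labels from a set $\Lambda$, and each label appears on at most one arc of a chain. A set $S\subseteq\Lambda$ \emph{cuts} the chain if every path through it meets a label of $S$. Equivalently, in some stage every arc carries a label of $S$. For a family of chains, let $z^*$ be the smallest size of a set that cuts them all.

Set cover is the case $q=1$ with one arc per element, which carries the sets containing that element. Label cover is a case with $q=2$ and $\Lambda=W\times\Sigma$. The chain of an edge $e=ww'$ has a stage for each $\sigma'\in\Sigma$. One arc of this stage carries $(w',\sigma')$, and the other carries all $(w,\sigma)$ with $\phi_e(\sigma)=\sigma'$.

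Choose a prime $k$ between $4\beta^2|\Lambda|^3$ and twice this number, and regard $\Lambda$ as a subset of $\mathbb{F}_k$. We take a copy $(e,h)$ of each chain $e$ for each of the $k^2$ affine maps $h:\mathbb{F}_k\to\mathbb{F}_k$. We place all copies in parallel between source and sink, together with one arc that always has cost zero. Thus $\OPT=0$. There are three kinds of scenarios, with all unspecified costs equal to zero:
\begin{itemize}
\item the \emph{label scenario} $(l,g)\in\Lambda\times\mathbb{F}_k$ has cost $1$ on the arcs that carry $l$ in copies with $h(l)=g$;
\item the \emph{chain scenario} $(e,h)$ has cost $\beta/q$ on the arcs of the first stage of copy $(e,h)$;
\item the \emph{background scenario} $l$ has cost $1/\beta$ on all arcs that carry $l$.
\end{itemize}

Let $S$ cut all chains. We keep all background scenarios and all $(l,g)$ with $l\in S$, which are at most $2k|S|$ scenarios. Each label scenario is at most $\beta$ times a background scenario. For a chain scenario $(e,h)$, take a stage whose arcs carry $l_1,\ldots,l_q\in S$. The average of the scenarios $(l_i,h(l_i))$ costs at least $1/q$ on every path through this copy. So we have guarantee $\beta$ of type (iii').

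Conversely, let $\cV$ have guarantee $\gamma$ of type (v'). We claim that $|\cV|\ge kz^*/(2\beta)$. For this we may assume $|\cV|\le k|\Lambda|$. In a point $v\in\cV$, call a label scenario \emph{relevant} if its coefficient is at least $1/(\beta|\Lambda|)$, and a chain scenario relevant if its coefficient is at least $1/\beta^2$. Call $h$ \emph{bad} if some $v\in\cV$ has a relevant chain scenario $(e,h)$, or two relevant label scenarios of the form $(l,h(l))$. By pairwise independence, a uniformly random $h$ is bad with probability at most
\[ |\cV|(\beta^2+\beta^2|\Lambda|^2)/k^2\le1/2. \]

Suppose that $h$ is not bad, and let $x$ be a path through a copy $(e,h)$. As $f(x)\ge\beta/2$, some $v\in\cV$ has $v^\top x\ge4/\beta$. The background scenarios, the chain scenario, and the irrelevant label scenarios contribute at most $1/\beta$ per kind. So a single label scenario $(l,h(l))$ with $l$ on $x$ has coefficient at least $1/\beta$. It follows that
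\[ S_h=\{l:(l,h(l))\text{ has coefficient at least }1/\beta\text{ in some }v\in\cV\} \]
cuts all chains. Hence $z^*/2\le\E|S_h|\le\beta|\cV|/k$, which proves the claim.

With $K=2kz$, a $(G,\gamma)$-method therefore distinguishes $z^*\le z$ from $z^*>4\beta Gz$. The construction has polynomial size, so part~2 follows from (LC) with $\varepsilon/2$. For set cover, the graph consists of parallel arcs, which is a selection problem with $p=1$. There, type (iii') coincides with type (i'), so (SC) gives part~1 for both feasible sets.
\end{proof}

\subsection{The Running Time}

We next show that competing with convex combinations is harder than competing with subsets. The reduction uses birthday repetition \cite{AIM14}. The shifts that turn it into a covering problem are in the spirit of \cite{FK98}.

\begin{theorem}\label{th:time}
Fix $\beta>1$, $\gamma<\beta^2$ and $\varepsilon\in(0,1)$. Under ETH, no $(\log^{O(1)}(nN),\gamma)$-method runs in time $(nN)^{O(\log^{1-\varepsilon}(nN))}$. This holds for $\X=\rn_+$ and for the selection problem.
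\end{theorem}
\begin{proof}
Fix $\theta\in(0,1)$ with $\gamma(1/\beta+2\theta\beta)<\beta$. Take a formula as in (SAT) with $m$ large. Let $k=\lceil\sqrt m\rceil$ and $b=\lfloor\alpha\sqrt m\rfloor$, where $\alpha>0$ is a small constant. After adding dummy variables, we split the variables into $O(\sqrt m)$ blocks of size $b$. We number the seven satisfying assignments of each clause by $\mathbb{Z}_7$.

A \emph{question} $q\in Q$ is a set with one variable from each block. An \emph{answer} $(q,\sigma,\rho)$ consists of a question $q$, an assignment $\sigma$ to its variables, and shifts $\rho\in\mathbb{Z}_7^k$. A \emph{check} $d\in D$ is a sequence of $k$ pairs $(C_t,\tau_t)$ of a clause and an element of $\mathbb{Z}_7$. An answer \emph{passes} position $t$ if $\sigma$ agrees with satisfying assignment number $\tau_t+\rho_t$ of $C_t$ on their common variables. It passes $d$ if it passes all positions.

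\emph{Claim.} Suppose that every assignment violates at least $\xi m$ clauses. Let $\nu$ be a measure on the answers with total mass at most $1$, and mass at most $8^k/|Q|$ on each question. Then, for all but a fraction $7^{-k}e^{-\xi k/4}$ of the checks, the answers that pass have mass below $\theta$.

To prove the claim, we reveal a uniformly random check one position at a time. Suppose that the answers that pass all positions before $t$ have mass at least $\theta$. At least a seventh of this mass has a common value $\rho_t=\rho^*$. Normalize this part to a probability measure $\nu'$. It gives each question probability at most $H/|Q|$, where $H=7\cdot8^k/\theta$.

Let $S$ be the set of variables $i$ with $\nu'(i\in q)<1/(4b)$. By Markov's inequality, the event $|q\cap S|\le|S|/(2b)$ has probability at least $1/2$ under $\nu'$. For a uniform question, the Chernoff bound shows that its probability is at most $e^{-|S|/(8b)}$. Hence $|S|\le8b\ln(2H)\le48\alpha m$. For small $\alpha$, at most a fraction $\xi/14$ of the clauses meets $S$. By taking majority values, we obtain an assignment $\chi$ with
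\[ \nu'(i\in q,\ \sigma_i=\chi_i)\ge1/(8b)\qquad\text{for all }i\notin S. \]

In this situation, call position $t$ \emph{quiet} if $C_t$ meets $S$, or if its satisfying assignment number $\tau_t+\rho^*$ agrees with $\chi$. Given the earlier positions, this has probability at most $\xi/14+(1-\xi)/7=(1-\xi/2)/7$. If the position is not quiet, it removes at least a fraction $1/(56b)$ of the remaining mass. So mass $\theta$ can only survive if all but at most $j=\lfloor56b\ln(1/\theta)\rfloor$ positions are quiet. The probability of this is at most
\[ \binom kj\left(\frac{1-\xi/2}{7}\right)^{k-j}\le7^{-k}e^{-\xi k/2}\binom kj14^j\le7^{-k}e^{-\xi k/4} \]
for small $\alpha$, since $j/k\le56\alpha\ln(1/\theta)$. This proves the claim.

\emph{The instance.} The items are the triples $(r,d,q)\in[|Q|]\times D\times Q$. We call $r$ the \emph{copy} of the item. The scenarios are as follows:
\begin{itemize}
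\item the \emph{answer scenario} $(r,q,\sigma,\rho)$ has cost $1$ on the items $(r,d,q)$ for which $(q,\sigma,\rho)$ passes $d$;
\item the \emph{check scenario} $(r,d)$ has cost $\beta/|Q|$ on the items $(r,d,q)$ for all $q$;
\item the \emph{background scenario} $q$ has cost $1/\beta$ on the items $(r,d,q)$ for all $r$ and $d$.
\end{itemize}
We set $K=(7^k+1)|Q|$. Note that $nN=2^{O(\sqrt m\log m)}$.

Suppose that $\chi$ satisfies the formula. We keep the background scenarios, which dominate the answer scenarios up to the factor $\beta$. For each $r$ and $\rho$, we add the average over $q$ of the scenarios $(r,q,\chi|_q,\rho)$. For every check $d$, there is $\rho$ such that $\tau_t+\rho_t$ is the number of $\chi|_{C_t}$ for all $t$. The corresponding average has cost $1/|Q|$ on all items $(r,d,q)$. So these $K$ points have guarantee $\beta$ of type (i').

Now suppose that every assignment violates at least $\xi m$ clauses, and let $|\cV|\le GK$ with $G=m^{O(1)}$. Call $v\in\cV$ \emph{active} in copy $r$ if its coefficients on the answer and check scenarios of this copy sum to at least $\theta$. A point is active in at most $1/\theta$ copies, so we can fix a copy $r$ with at most $2G7^k/\theta$ active points.

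Delete each question on whose answer scenarios in copy $r$ some active point has mass above $8^k/|Q|$. This removes a fraction of at most $2G(7/8)^k/\theta=o(1)$ of $Q$. For each active point, the claim applies to its coefficients on the remaining answers. Moreover, a point has coefficient at least $\theta$ on at most $1/\theta$ of the $(7m)^k$ check scenarios of this copy. By a union bound, there is a check $d$ such that every active point has mass below $\theta$ on the remaining answers that pass $d$, and coefficient below $\theta$ on $(r,d)$.

Let $x$ select the items $(r,d,q)$ with $q$ not deleted. Then $f(x)\ge(1-o(1))\beta$. In each $v\in\cV$, the background scenarios contribute at most $1/\beta$ to $v^\top x$. The other scenarios contribute at most $\theta+\theta\beta$ if $v$ is active, and at most $\theta\beta$ otherwise. By the choice of $\theta$, we have $f(x)>\gamma f_\cV(x)$. As $\OPT=0$, the set $\cV$ does not have guarantee $\gamma$.

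For the selection problem, we add as many items of cost zero as there are items so far, and let $p$ be this number. Then $\OPT=0$, and $x$ extends to a feasible solution with the same costs. In both cases, a method with the stated running time solves (SAT) in time $2^{m^{1-\varepsilon/2+o(1)}}$, which contradicts ETH.
\end{proof}

\subsection{The Loss for Type (iv')}

Our last bound concerns Theorem~\ref{th:four}. It relies on the requirement that a method never returns an incorrect set. The first part of the construction follows the idea of \cite{KKZ15}.

\begin{theorem}
Let $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, there is no $(K,\log^{1-\varepsilon}K)$-method in QP for benchmarks of type (iv'). This holds even in the subset variant with $\beta=1$, for partition matroids and $nN=K^{O(1)}$.
\end{theorem}
\begin{proof}
Take an instance of (LC) of size $m$, and let $g=\lceil\log^Cm\rceil$ for a large constant $C$. For each edge $e$, a basis must choose one item $(e,\sigma)$ with $\sigma\in\Sigma$. This item gives the labels $\sigma$ and $\phi_e(\sigma)$ to the ends of $e$. For each set of $g$ items that give $g$ distinct labels to a common vertex, its indicator vector is a scenario. There are at most $K=m^g$ such scenarios.

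We add one more part to the matroid. It has an item that always costs zero, and $gK^2+1$ further items. Each further item has a private scenario, with cost $g$ on this item and zero elsewhere.

If every cover has more than $g|W|$ labels, each basis costs $g$ in a scenario of the first kind. No scenario costs more, so the scenarios of the first kind form a benchmark with $\beta=1$.

If there is a cover with one label per vertex, the corresponding items cost at most $1$ in each scenario of the first kind. So $\OPT\le1$. For any $\cV$ with $|\cV|\le K^2$, some private scenario has coefficient below $1/g$ in all points of $\cV$. Adding its item gives a basis $x$ with $f(x)=g$ and $f_\cV(x)\le2$. The guarantee of $\cV$ is therefore at least $g/2$. This exceeds $(g\log m)^{1-\varepsilon}=\log^{1-\varepsilon}K$ for large $C$ and $m$. The construction has quasi-polynomial size, so the theorem follows from (LC).
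\end{proof}

\section{Conclusions}\label{sec:concl}

The models for optimal scenario approximation are hard to solve exactly, but they can be approximated on every instance. A logarithmic increase in the number of scenarios suffices to come arbitrarily close to the best guarantee that ignores the feasible set. This takes polynomial time for subsets and quasi-polynomial time for convex combinations. We showed that the additional strength of problem-driven criteria can be captured for matroids, and that it cannot in general be captured for shortest paths.

These results are theoretical. We have not optimized the constants or tested the methods, and the candidate list is too long to be enumerated in practice. However, the proof of Theorem~\ref{th:cover} accepts any scenario with a non-negative total score. A heuristic search can therefore replace the enumeration without affecting the guarantee of a returned set.

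Three questions remain open: whether the factor $2$ for general matroids can be replaced by $1$, whether the second logarithm for the selection problem is needed, and what can be achieved for convex combinations when $\beta$ is polynomially large.

\end{document}
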